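# A Memorization–Generalization Transition in Chain-of-Thought State Tracking with Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on chains of thought must learn where to look and what to do with the token it finds. On a finite training set, it can also lower its loss by looking in the wrong place and memorizing. We determine which of these happens in the permutation-composition model of Forner, Kühn, Thamm and Rosenow. We analyze joint gradient flow of attention and logic on the empirical cross-entropy. The chain length $L$, the number of actions and the number of states grow proportionally. We assume equally spaced rotary frequencies, fixed keys, a zero-initialized logic module, and between $\mathrm{polylog}\,L$ and $L\ln^2L$ training sequences.

For small random queries, we prove a sharp transition at an explicit training-set size. Above it, attention locks permanently onto the correct lag, and every table entry seen in training is recalled in every context. Below it, attention locks onto a wrong lag for a polynomially long time, during which the training loss falls while test accuracy stays near zero. From uniform attention, polylogarithmically many sequences suffice for retrieval. Accurate rollouts need order $L\ln L$ sequences, and for small queries gradient flow attains the information-theoretic threshold, including its constant.

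## 1 Introduction

Chain-of-thought supervision divides a long computation into steps that a shallow transformer can learn [2–4]. In state tracking, each step has two parts: attention retrieves an action from the prompt, and a feed-forward module applies it to the current state. Neither part is useful without the other, so their joint learning is a basic problem for the theory of transformers.

Forner, Kühn, Thamm and Rosenow [1] isolate this problem in a one-block model that composes permutations. Their mean-field equations describe a logic module that first learns a mixture of actions and thereby guides attention to the correct position. The equations average over the data, so only the correct position carries a signal.

With finite data, every position carries a signal. An irrelevant action can serve as an address under which the logic module stores a training label. The stored labels then reward attention for returning to that address. All $L$ lags therefore reinforce themselves and compete. We solve this competition without a mean-field closure, and find how much data is needed for training to select the correct mechanism.

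**Main results and contributions.** Let $K$ be the number of entries in the teacher's transition table, $m$ the number of training tokens, and $\gamma=m/K$. All results assume the setting and proportional limit of Section 3. Queries are called small if their initial standard deviation $\rho$ keeps $b=\rho\sqrt{2\ln L}$ bounded.

1. For small queries, we derive an explicit phase boundary $\gamma_c(b)$. Above it, the network learns the correct lag and keeps it for all later times.
2. Below it, the network memorizes through a wrong lag for a polynomially long time. The same happens for every constant $\rho>0$, throughout the range of sample sizes considered.
3. For $\rho=0$, retrieval is learned from $m=\sqrt K\,\mathrm{polylog}\,L$ tokens, which cover a vanishing fraction of the table.
4. For small queries, greedy rollouts succeed once $\gamma-\ln L\to+\infty$. If $\gamma-\ln L\to-\infty$, every learning algorithm fails.

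## 2 Related work

**Learning chains of thought.** Huang et al. [2] prove learning and length-generalization guarantees for state tracking. Kim and Suzuki [3] and Wen et al. [4] give finite-sample guarantees for parity using a small number of gradient steps. Takanami and Pehlevan [5] obtain a phase diagram for the regularized loss minimizer of a linear-attention model trained on chains of thought. Here the same data are reused along an entire nonconvex gradient flow, and both sides of the threshold are analyzed.

**Dynamics of attention.** The feedback between attention and a trained readout is studied in [6–9]. The idea that softmax gradient flow preserves and amplifies the lead of one position comes from this literature [7–9], and we use it in Appendix D. Tarzanagh et al. [10] show that attention can converge to different locally optimal token selections. Vural et al. [11] analyze the first gradient steps of finite-sample factual recall. Our result determines which selection is reached from a random start, as a function of the sample size.

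**Phase transitions in the amount of data.** Cui et al. [12] find a transition between positional and semantic minimizers of an attention loss. The closest transition is that of Lavie et al. [13], who derive a first-order onset of a copy head. Their theory concerns a Bayesian posterior and replaces the finite-sample likelihood by its population average. The transition below is dynamical, and is driven by the interaction of each training token with itself, which such an average removes.

**Memorization and repeated facts.** Experiments show that the initialization scale affects whether transformers infer rules or memorize [14], and that showing facts in several contexts makes them extractable [15]. Both effects have counterparts here. That collisions reveal structure at the square root of the domain size is classical in distribution testing [16].

## 3 Problem and network setup

### 3.1 Permutation-chain task

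The teacher consists of independent uniform permutations $\sigma_1,\dots,\sigma_{d_g}$ of $[N]$. A sequence has independent uniform actions $g_1,\dots,g_L\in[d_g]$, a uniform initial state $s_0$, and states
$$s_\ell=\sigma_{g_\ell}(s_{\ell-1}),\qquad \ell=1,\dots,L .$$
The training set contains $n$ independent sequences, hence $m=nL$ supervised tokens.

A *fact* is a pair $c=(a,s)$, with answer $\sigma_a(s)$. There are $K=d_gN$ facts. A fact is *seen* if the teacher applies $a$ to $s$ somewhere in the training set.

For the token $i$ at step $\ell$ of a sequence, write $s_i$ for its input state and $y_i$ for its target. We call $(s_i,y_i)$ its *transition*. For a lag $\delta\in\mathbb Z_L$, set
$$a_{i\delta}=g_{\ell+\delta \bmod L},\qquad c_\delta(i)=(a_{i\delta},s_i).$$
The correct lag is $\delta=0$.

### 3.2 Network setup

**The attention head.** We use the content-independent RoPE head of [1], with dimension $2L$ and frequencies $2\pi r/L$ for $r=0,\dots,L-1$. The key is fixed to the all-ones vector. The query is trained and starts with independent $\mathcal N(0,\rho^2)$ entries, where $\rho\ge0$.

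The score depends only on the lag modulo $L$. We call it $\theta_\delta$ and put $\pi=\mathrm{softmax}(\theta)$. The linear map from the query to $\theta$ has Gram matrix
$$\frac1L\sum_{r}\cos\frac{2\pi r(\delta-\delta')}{L}=\mathbf 1[\delta=\delta'].$$
Gradient flow on the query is therefore exactly gradient flow on $\theta$, and the $\theta_\delta(0)$ are independent $\mathcal N(0,\rho^2)$.

**The logic module.** Let $M(a,s)\in\mathbb R^N$ be column $s$ of the learnable matrix $M_a$. These matrices start at zero. The logits of token $i$ are
$$z_i=\sum_\delta\pi_\delta M(c_\delta(i)).$$

### 3.3 Training objective

Both modules follow gradient flow, at the same unit rate, on the cross-entropy averaged over the $m$ tokens. With residuals $r_i=e_{y_i}-\mathrm{softmax}(z_i)$, the flow is
$$\dot M(c)=\frac1m\sum_\delta\pi_\delta\sum_{i:\,c_\delta(i)=c}r_i,\qquad \dot\theta_\delta=\pi_\delta(h_\delta-\bar h),\tag{1}$$
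where
$$h_\delta=\frac1m\sum_i\langle r_i,M(c_\delta(i))\rangle,\qquad \bar h=\sum_\delta\pi_\delta h_\delta .$$

As in [1], we let $L\to\infty$ with $d_g/L$ and $N/L$ converging to positive constants. Throughout, $n\le L\ln^2L$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide constants and absolute powers of $\ln L$.

## 4 Order parameters and the finite-data transition

### 4.1 Order parameters

The attention order parameter of [1] is $A=\pi_0$. For a fact $c=(a,s)$, the *recall* $\varrho_t(c)$ is the mean probability that the network assigns to $\sigma_a(s)$ at time $t$, when the state is $s$, the relevant action is $a$, and all other actions are drawn afresh. The average of $\varrho_t$ over facts is the next-token test accuracy under sampling.

The control parameters are
$$\gamma=\frac mK,\qquad b=\rho\sqrt{2\ln L}.$$
Thus $\gamma\asymp n/L$ is the number of tokens per fact, and $b$ is asymptotically the largest initial score.

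### 4.2 Training dynamics

Introduce the rescaled variables
$$\tau=\frac{t}{L\sqrt m},\qquad p_\delta=L\pi_\delta,\qquad u_\delta=\int_0^\tau p_\delta\,\mathrm d\tau' .$$
Appendices A and B show that, while the logits are small and up to controlled errors,
$$\frac{\mathrm d\theta_\delta}{\mathrm d\tau}\approx p_\delta\Big(\lambda_\delta u_\delta-\sum_j\pi_j\lambda_ju_j\Big),\qquad \lambda_\delta=1+\gamma\,\mathbf 1[\delta=0].$$
The term $1$ in $\lambda_\delta$ comes from a token reading back its own stored label. The term $\gamma$ comes from two different tokens that query the same fact.

For small $\rho$, almost all lags initially have $p_\delta\approx1$. The variable $q=e^{-\theta_\delta}$ of a single lag then obeys
$$q'=\tau-\lambda u,\qquad u'=1/q,\qquad\text{hence}\qquad q''=1-\lambda/q,\quad q'(0)=0.\tag{2}$$
If $q(0)=q_0<\lambda$, conservation of energy shows that $q$ reaches zero at time
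$$F(q_0,\lambda)=q_0\int_0^1\frac{\mathrm dy}{\sqrt{2\lambda\ln(1/y)-2q_0(1-y)}} .\tag{3}$$
Otherwise it never does, and we set $F=\infty$.

The correct lag starts at $q_0\approx1$ with $\lambda=1+\gamma$. Its strongest competitor starts at $q_0\approx e^{-b}$ with $\lambda=1$. We define $\gamma_c(b)$ by equating their times:
$$F\big(1,\,1+\gamma_c(b)\big)=F\big(e^{-b},\,1\big),\qquad \gamma_c(0)=0.\tag{4}$$
This function is continuous and increasing. It satisfies $\gamma_c(b)\sim b$ as $b\to0$ and $\gamma_c(b)\sim e^{2b}$ as $b\to\infty$ (Appendix C).

### 4.3 Phase diagram

The following theorem concerns the exact flow (1).

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix $\eta\in(0,1)$ and suppose $\ln^{C_0}L\le n\le L\ln^2L$. In each case below, with probability tending to one over teacher, data and initialization, the conclusions hold for some $T=\tilde O(L\sqrt m)$.*

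**(i) Generalization.** *Suppose $b$ is bounded and $\gamma\ge(1+\eta)\gamma_c(b)$. Then for all $t>T$:*

- *$A\ge1-\tilde O(1/m)$.*
- *On every seen fact and in every context, the greedy prediction is correct and has probability $1-\tilde O(m/(t-T))$.*
- *Every unseen fact has recall at most $2/N$.*

**(ii) Memorization.** *Suppose $b$ is bounded and $\gamma\le(1-\eta)\gamma_c(b)$, or suppose $\rho$ is a positive constant. Let $k$ be the lag with the largest initial score. Then $k\ne0$, and:*

- *$\pi_k\ge1-\tilde O(1/m)$ for $T\le t\le T+m^{6/5}$.*
- *The training loss, initially $\ln N$, is $O(\ln\ln L)$ at time $T+m^{6/5}$.*
- *Every fact, seen or not, has recall $\tilde O(1/L)$ for all $t\le T+m^{6/5}$.*

In the training time $\alpha=t/K$ of [1], this gives a discontinuous learning curve.

**Corollary 2.** *Suppose $\gamma$ and $b$ converge to positive constants, denoted by the same letters, with $\gamma\ne\gamma_c(b)$. At $\alpha=L^{a}$, for any fixed $0<a<2/5$, the next-token test accuracy converges in probability to*
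$$(1-e^{-\gamma})\,\mathbf 1[\gamma>\gamma_c(b)].$$

**Interpretation.** In both phases the logic module stores the training labels. The selected lag determines whether they can be retrieved in a new context. Repeated facts favor the correct lag, while the initialization favors a random one. For small $b$ these effects balance at $m\approx\rho K\sqrt{2\ln L}$.

At $\rho=0$, case (i) holds over the whole range of $n$. With $n=\mathrm{polylog}\,L$, only polylogarithmically many pairs of tokens query the same fact. These few pairs decide the competition, after which even facts seen once generalize. So although the logic module moves first in time, attention needs only about the square root of the data needed to fill the table.

## 5 Final rollout accuracy

In a greedy rollout, the network receives a fresh prompt $(g_1,\dots,g_L,s_0)$ and feeds its own predictions back as states.

**Theorem 3.**

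*(i) Suppose $b$ is bounded, $n\le L\ln^2L$ and $\gamma-\ln L\to+\infty$. With probability tending to one, at every time $t>T$ the greedy rollout reproduces all $L$ states on a fraction $1-o(1)$ of prompts.*

*(ii) Suppose $\gamma-\ln L\to-\infty$. Any predictor of $s_L$ from the training set and a fresh prompt succeeds with probability $o(1)$, averaged over the teacher. This holds even with knowledge of the correct lag and unlimited computation.*

With small queries, having to learn attention therefore leaves the rollout threshold $m=K(\ln L+O(1))$ unchanged. With constant $\rho$, Theorem 1(ii) shows that the same data lead first to memorization.

## 6 Discussion

**Summary.** In this model, finite data turn retrieval into a competition among self-reinforcing lags, whose outcome is decided by Eq. (4). The solution gives a first-order transition in test accuracy and separates the data requirements of attention and logic. It also shows that joint gradient flow from small queries reaches the optimal rollout threshold.

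**Limitations.** The simulations in [1] use discrete steps, trained keys, geometric frequencies and random logic matrices. Our theorems do not cover those choices. The logarithmic factors are not optimized, so the results make no quantitative prediction at small $L$. Correct retrieval is proved to be permanent, but memorization is proved only up to time $T+m^{6/5}$. Whether the network later escapes to the correct lag remains open.

## A Statistics of the training set

Below, $\|\cdot\|$ is the largest absolute entry, and "w.o.p." means with probability $1-L^{-\omega(1)}$. We use two standard tools.

- **(T1)** A sum of adapted nonnegative variables, each $\tilde O(1)$, whose conditional means add up to $\tilde O(1)$, is $\tilde O(1)$ w.o.p. This is the martingale Chernoff bound. By truncation and stopping, it suffices that the hypotheses hold w.o.p.
- **(T2)** Suppose a polynomially bounded function of the $n$ sequences changes by at most $\Delta\ge1$ w.o.p. when any one sequence is resampled. Then it is within $\tilde O(\Delta\sqrt n)$ of its mean w.o.p. Indeed, its Doob increments are at most $2\Delta$ w.o.p. by Markov's inequality, and Azuma's inequality applies after truncating and recentering them; compare [17].

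Let $P(s,y)$ be the fraction of actions with $\sigma_a(s)=y$. Since $d_gP(s,y)$ is binomial with bounded mean, $\max P=\tilde O(1/L)$ w.o.p. We condition on such a teacher.

Because $s_0$ is uniform and the $\sigma_a$ are bijections, each single state is uniform and independent of the whole action sequence. In particular, for $\delta\ne0$, the action $a_{i\delta}$ is uniform and independent of $(s_i,y_i)$.

**Lemma 4.** *W.o.p. all the following counts are $\tilde O(1)$:*

*(a) the occurrences of a given state or action in one sequence;*

*(b) for a given $\delta\ne0$, the tokens of one sequence with $\sigma_{a_{i\delta}}(s_i)=y_i$;*

*(c) the pairs of distinct tokens with the same transition, taken from two given, possibly equal, sequences;*

*(d) the tokens of the training set with a given transition, or with $c_\delta(i)=c$ for given $\delta$ and $c$.*

*Proof.* Reveal the actions in order and apply (T1).

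In (a), each step has conditional probability $\tilde O(1/L)$.

In (b), the event at step $\ell$ is decided when the later of $g_\ell$ and $g_{\ell+\delta\bmod L}$ is revealed. In either order its conditional probability is at most $\max P$. Each reveal decides at most two events.

In (c), by (a) only $\tilde O(1)$ earlier transitions of the two sequences start at the current state. One of them is repeated with probability $\tilde O(1/L)$, and each repeat creates $\tilde O(1)$ pairs.

In (d), each sequence contributes $\tilde O(1)$ by (a). The total means are $mP(s,y)/N=\tilde O(1)$ and $\gamma=\tilde O(1)$. ∎

Define
$$G_{\delta\delta'}=\sum_{i,i'}\mathbf 1[c_\delta(i)=c_{\delta'}(i')]\Big(\mathbf 1[y_i=y_{i'}]-\frac1N\Big),$$
and let $Q_{\delta\delta'}$ be the same sum without the term $-1/N$.

**Lemma 5.** *W.o.p., $Q_{\delta\delta'}=\tilde O(n)$ for all $\delta\ne\delta'$, and*
$$G/m=\mathrm{diag}(\lambda)+c_*\mathbf 1\mathbf 1^\top+E$$
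*for a scalar $c_*$. Every row of $E$ has $\ell^1$ norm $\tilde O(n^{-1/2})$. The row sums of $E$ differ from one another by $\tilde O(\gamma n^{-1/2})$.*

*Proof.* Split the sum into three parts.

*Terms with $i=i'$.* These form a circulant matrix, so their row sums are exactly equal. The diagonal is $m(1-1/N)$. By Lemma 4(b), each sequence contributes $\tilde O(1)$ to an off-diagonal entry. By (T2), that entry is $m(1-1/N)/d_g+\tilde O(\sqrt n)$.

*Distinct tokens of one sequence.* Two given sequences, equal or not, contain $\tilde O(1)$ pairs of distinct tokens with the same transition. They contain $\tilde O(L)$ other pairs with the same state, each of weight $1/N$. For fixed $\delta$, a pair contributes to $\tilde O(1)$ values of $\delta'$. So the two sequences contribute $\tilde O(1)$ in absolute value to an entire row. The pairs within single sequences thus contribute $\tilde O(n)$ to a row in total.

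*Tokens of different sequences.* Put $\chi=N^{-1}\sum_{s,y}P(s,y)^2=\tilde O(1/L)$. An ordered pair of sequences contributes in expectation
$$\frac{L^2}{K}\Big(1-\frac1N\Big)\ \text{ to entry }(0,0),\qquad \frac{L^2}K\Big(\chi-\frac1N\Big)\ \text{ to every other entry}.$$
The mean of this part is therefore a constant matrix plus $(m\gamma+\tilde O(n))e_0e_0^\top$. By the preceding paragraph, one sequence changes a row sum, or the entry $(0,0)$, by $\tilde O(n)$. By (T2), these quantities fluctuate by $\tilde O(n^{3/2})$.

Now fix $(\delta,\delta')\ne(0,0)$ and the sequence containing $i$. If $\delta'\ne0$, the expected absolute contribution of another sequence is at most
$$\frac{L^2}{K}\Big(\max P+\frac1N\Big)=\tilde O(1/L).$$
If $\delta'=0$, it is at most
$$\frac LK\sum_i\Big(\mathbf 1[\sigma_{a_{i\delta}}(s_i)=y_i]+\frac1N\Big)=\tilde O(1/L),$$
by Lemma 4(b). By (T1), all other sequences together contribute $\tilde O(1)$. The same holds with $i$ and $i'$ exchanged. By (T2), the entry fluctuates by $\tilde O(\sqrt n)$.

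In all three parts, each sequence contributes $\tilde O(1)$ to an off-diagonal entry of $Q$, which proves the first claim. The rows of $mE$ have $\ell^1$ norm $\tilde O(L\sqrt n+n^{3/2})$, and their sums differ by $\tilde O(n^{3/2})$. Divide by $m=nL$. ∎

## B Differential equations for the attention scores

We work on the events of Appendix A. Set $\varepsilon=\ln^{-10}L$. In Appendices B–D, primes denote derivatives in $\tau$.

**Lemma 6.** *For suitable absolute constants $C_0$ and $C_1$, put $\mu=\ln^{-C_1}L$ and let $n\ge\ln^{C_0}L$. As long as $\|u\|\le\mu\sqrt m$, we have $\|M\|\le1$ and*
$$u_\delta'=p_\delta,\qquad \theta_\delta'=p_\delta(H_\delta-\bar H),\qquad H_\delta=\lambda_\delta u_\delta+\mathrm{err}_\delta .\tag{5}$$
*Here $\bar H=\sum_\delta\pi_\delta H_\delta$, and*
$$\|\mathrm{err}\|\le\varepsilon\big(\|u-\tau\mathbf 1\|+\gamma\|u\|\big)\le\varepsilon(1+\gamma)\|u\|.\tag{6}$$

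*Proof.* While $\|M\|\le1$, we have $|r_i(y)|\le\mathbf 1[y=y_i]+e^2/N$. Also $\int\pi_\delta\,\mathrm dt=\sqrt m\,u_\delta$. Thus (1) and Lemma 4 give
$$|M(a,s)_y|\le\frac1{\sqrt m}\sum_{i:\,s_i=s}\Big(\mathbf 1[y=y_i]+\frac{e^2}N\Big)\sum_{\delta:\,a_{i\delta}=a}u_\delta=\tilde O\Big(\frac{\|u\|}{\sqrt m}\Big).\tag{7}$$
Summing the middle expression over $y$ gives $\|M(c)\|_1=\tilde O(n\|u\|/\sqrt m)$. For large $C_1$, (7) keeps $\|M\|$ strictly below $1$.

Entrywise, $r_i=e_{y_i}-\mathbf 1/N+O(\|M\|/N)$. Since $n/N\asymp\gamma$, dropping the last term in the equation for $M$ changes each entry by $\tilde O(\gamma\|u\|^2/m)$. Dropping it in the definition of $h_\delta$ costs $O(\|M\|\max_c\|M(c)\|_1/N)$, which obeys the same bound. Hence
$$\sqrt m\,h_\delta=(Gu)_\delta/m+\tilde O(\mu\gamma\|u\|).$$

Insert Lemma 5 and write $Eu=\tau E\mathbf 1+E(u-\tau\mathbf 1)$. Terms independent of $\delta$ cancel in $h_\delta-\bar h$. Finally, $\tau$ is the average of the nonnegative $u_\delta$, so $\tau\le\|u\|$ and $\|u-\tau\mathbf 1\|\le\|u\|$. Taking $C_0$ and $C_1$ large gives (6). ∎

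## C Early training regime

**The critical curve.** Where it is finite, $F$ is continuous, strictly increasing in $q_0$ and strictly decreasing in $\lambda$. Write
$$F(q_0,\lambda)=\frac{q_0}{\sqrt\lambda}\,I\Big(1-\frac{q_0}\lambda\Big),\qquad I(v)=\int_0^1\frac{\mathrm dx}{\sqrt{2vx+\psi(x)}},$$
where $\psi(x)=-2\ln(1-x)-2x=x^2+O(x^3)$. The integrand differs from $(2vx+x^2)^{-1/2}$ by at most $1/x-\psi(x)^{-1/2}$, which is bounded. Dominated convergence gives $I(v)=\ln(1/v)+C+o(1)$ as $v\to0$. Also $I(1)=\sqrt{\pi/2}$. So (4) has a unique solution, with the properties stated in Section 4.2.

Put $\beta=\ln^{-7}L$. We say that lag $k$ *leads* if, for all $j\ne k$,
$$p_j\le(1-\beta)p_k,\qquad\lambda_jp_j\le(1-\beta)\lambda_kp_k,\qquad\lambda_ju_j\le(1-\beta)\lambda_ku_k.\tag{8}$$
From now on, $k=0$ in case (i) of Theorem 1, and $k=\arg\max_\delta\theta_\delta(0)$ in case (ii).

**Lemma 7.** *With probability tending to one, lag $k$ leads at some time $\tau_1$ with $\|u(\tau_1)\|=O(\ln L)$.*

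*Proof.* The average of $\theta$ is conserved and does not affect the flow, so we subtract it. For $\rho>0$, Gaussian order statistics give the following with probability tending to one:

- The largest and smallest scores are $\pm b(1+o(1))$.
- The correct lag has $\theta_0(0)=o(b)$.
- The two largest scores differ by at least $b/\ln^2L$.

If $\rho$ is constant, then $p_k/p_0\ge e^{b/2}\gg1+\gamma$, and (8) holds at $\tau_1=0$. Otherwise $b$ is bounded. Passing to subsequences, we may assume $b\to b_\infty$ and $\gamma\to\gamma_\infty\in[0,\infty]$.

*Case 1: $b_\infty=\gamma_\infty=0$.* Let $\kappa=b+\gamma$, $v=u-\tau\mathbf 1$ and $R=\max(\|\theta\|,\|v\|)$. Both $\theta$ and $v$ have mean zero. While $R\le C\kappa e^\tau=o(1)$, (5) and (6) give
$$v_\delta'=\theta_\delta+O(\kappa^2e^{2\tau}),\qquad \theta_\delta'=v_\delta+\gamma\tau\mathbf 1[\delta=0]+O(\kappa^2e^{2\tau}+\varepsilon\kappa e^\tau).$$
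Set $S_\delta=\theta_\delta(0)+\gamma\mathbf 1[\delta=0]$. Variation of constants yields
$$\begin{aligned}\theta_\delta+\gamma\mathbf 1[\delta=0]&=S_\delta\cosh\tau+O\big(\kappa e^\tau(\kappa e^\tau+\varepsilon\tau)\big),\\ \lambda_\delta u_\delta-\tau&=S_\delta\sinh\tau+O\big(\kappa e^\tau(\kappa e^\tau+\varepsilon\tau)\big).\end{aligned}\tag{9}$$
Since $\kappa\ge1/L$, we have $\tau\le\ln L$ in this range. Thus (9) preserves the assumed bound on $R$ as long as $\kappa e^\tau=o(1)$.

In case (i), $\gamma_c(b)\sim b$ implies $S_0-S_j\ge c\kappa$ for all $j\ne0$, with $c=c(\eta)>0$. Take
$$\tau_1=\max\Big\{C',\ \ln\frac1{\kappa\ln^3L}\Big\},$$
where $C'$ is a constant large enough that $c\cosh C'\ge2$. Then (9) gives (8), with relative gaps $\Omega(\ln^{-4}L)$.

In case (ii), $S_k-S_j\ge c\kappa/\ln^2L$ for all $j\ne k$. If $\kappa\ge(e\ln^3L)^{-1}$, then (8) already holds at time zero. Otherwise take $\kappa e^{\tau_1}=\ln^{-3}L$. The gaps in (9) are then $\Omega(\ln^{-5}L)$ and the errors are $O(\ln^{-6}L)$. As $\|u\|=O(\ln L)$, (8) follows.

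*Case 2: $\gamma_\infty<\infty$ and $b_\infty+\gamma_\infty>0$.* Put $F_0=F(1,1+\gamma_\infty)$ and $F_1=F(e^{-b_\infty},1)$. Then $F_0<F_1$ in case (i), and $F_1<F_0$ in case (ii).

Fix $\tau_1<\min(F_0,F_1)$. Let $(\hat\theta_\delta,\hat u_\delta)$ solve (2) with the initial value and gain $\lambda_\delta$ of lag $\delta$. These solutions are uniformly bounded on $[0,\tau_1]$. Since $\rho\to0$, all but $o(L)$ of them are within $o(1)$ of $(0,\tau)$. Their softmax normalization $L^{-1}\sum_\delta e^{\hat\theta_\delta}$ therefore tends to $1$, and their value of $\bar H$ tends to $\tau$. So they solve (5) up to $o(1)$.

Without its error term, the vector field in (5) is Lipschitz in the maximum norm on bounded sets, uniformly in $L$. By (6) and Grönwall's inequality, $\|\theta-\hat\theta\|+\|u-\hat u\|\to0$ on $[0,\tau_1]$.

As $q\to0$ in (2), conservation of energy gives $q'\to-\infty$, and hence $u\to\infty$. In case (i), choose $\tau_1$ close to $F_0$. Then $p_0$ and $u_0$ are arbitrarily large while all other lags stay bounded, which gives (8).

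In case (ii), choosing $\tau_1$ close to $F_1$ gives (8) for $j=0$ in the same way. For $j\ne0,k$, equation (5) gives
$$\big(e^{-\theta_j}-e^{-\theta_k}\big)'=\frac{u_k-u_j+O(\varepsilon)}{L^{-1}\sum_\delta e^{\theta_\delta}}.$$
While $\theta_k>\theta_j$, we have $u_k\ge u_j$. The initial gap $\Omega(\ln^{-2}L)$ therefore loses at most $O(\varepsilon)$ up to time $\tau_1$. Integrating $p_k-p_j$ gives a gap of the same order in $u$, and (8) follows.

*Case 3: $\gamma_\infty=\infty$.* This occurs only in case (i). Multiply $\tau$ and $u$ by $\sqrt{1+\gamma}$ and repeat the comparison of Case 2. In the limit, the scores of wrong lags are constant. The correct lag obeys $q''=-1/q$, which reaches zero at time $\sqrt{\pi/2}$. Shortly before this time, (8) holds. ∎

## D Locking of attention

Let $\zeta=1-\pi_k$, $\xi_j=\pi_j/\pi_k$ and $\Xi=\sum_{j\ne k}\xi_j$, so that $\zeta=\Xi/(1+\Xi)$. Equation (1) gives the exact identity
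$$-\frac{\mathrm d}{\mathrm dt}\ln\xi_j=(\pi_k-\pi_j)(h_k-\bar h)+\pi_j(h_k-h_j).\tag{10}$$
The same identity holds in time $\tau$, with $p,H$ in place of $\pi,h$.

Split $M=M^{\rm own}+M^{\rm rest}$, where $M^{\rm own}$ is the time integral of the term $\delta=k$ in (1). Define
$$D(t)=\sup_{t'\le t}\big(\|M^{\rm rest}\|+2\zeta\|M^{\rm own}\|\big).$$
On any input with state $s$ and action $a$ at lag $k$, the logits are within $D$ of $M^{\rm own}(a,s)$.

**Lemma 8.** *The variable $u_k$ reaches $\mu\sqrt m$ at a time $t=T=\tilde O(L\sqrt m)$. Up to that time $\|M\|\le1$. Moreover, $\zeta(T)=\tilde O(1/m)$ and $D(T)=\tilde O(m^{-1/2})$.*

*Proof.* Start at $\tau_1$. Continue while $\|u\|\le\mu\sqrt m$ and the first two inequalities of (8) hold with $\beta/2$ in place of $\beta$. By integration the third holds with $\beta/2$ too, so $\|u\|\le\lambda_ku_k$. Since $\varepsilon(1+\gamma)=o(\beta)$, (6) gives
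$$H_k-H_j\ge\beta\lambda_ku_k/4 .$$
By (10) and $\mathrm du_k=p_k\,\mathrm d\tau$,
$$\frac{\mathrm d\ln\xi_j}{\mathrm du_k}\le-\frac{\beta^2}8\zeta u_k .$$
All ratios $\xi_j$ are nonincreasing, so the two inequalities cannot fail. Furthermore,
$$\frac{\mathrm d}{\mathrm du_k}\Big(\frac1\Xi-\ln\Xi\Big)\ge\frac{\beta^2}8u_k .$$
Initially $\Xi\le L$ and $u_k=O(\ln L)$. Since $1/\Xi-\ln\Xi\le2/\Xi$, we obtain $\Xi\le64/(\beta u_k)^2$ once $u_k$ exceeds some $u_*=\tilde O(1)$.

For $j\ne k$, it follows that
$$u_j\le u_j(\tau_1)+\int\min(1,\Xi)\,\mathrm du_k=\tilde O(1).$$
As $u_k'\ge1$, the argument ends when $u_k=\mu\sqrt m$. At that point $\tau=L^{-1}\sum_\delta u_\delta=\tilde O(1)$ and $\zeta=\tilde O(1/m)$.

Estimate (7), restricted to $\delta\ne k$, gives $\|M^{\rm rest}\|=\tilde O(m^{-1/2})$. Restricted to $\delta=k$, it gives $\zeta\|M^{\rm own}\|=\tilde O(\zeta u_k/\sqrt m)=\tilde O(m^{-1/2})$. ∎

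## E Late training regime: proof of Theorem 1

Use the clock $x=m^{-1}\int_0^t\pi_k\,\mathrm dt'$, for which $x(T)=\mu$. Primes now denote derivatives in $x$. Let $I_c=\{i:c_k(i)=c\}$. By Lemma 4(d), $|I_c|\le B$ for some $B=\tilde O(1)$. Equation (1) gives
$$M^{\rm own}(c)'=\sum_{i\in I_c}r_i,\qquad \|(M^{\rm rest})'\|\le B\,\Xi\max_i\|r_i\|.\tag{11}$$

### E.1 The correct lag

Let $k=0$. We work on the maximal time interval on which $D\le L^{-1/3}$, and show that it is unbounded.

**Form of the logits.** For an unseen fact, $M^{\rm own}(c)=0$. For a seen fact, all tokens in $I_c$ share one label $y$. If two other coordinates of $M^{\rm own}(c)$ differ by more than $2D$, the larger has the larger predicted probability for every token in $I_c$, so their difference decreases. These coordinates therefore stay within $2D$ of one another. Since all coordinates sum to zero,
$$M^{\rm own}(c)=w_c(e_y-\mathbf 1/N)+O(D),\qquad w_c=\tfrac{N}{N-1}M^{\rm own}(c)_y.\tag{12}$$

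**Growth of the margins.** By (12), the probability $f_i=r_i(y_i)$ of a wrong answer is within constant factors of $N/(N+e^{w_c})$. The same holds for this fact in any other context.

Let $\omega(x)$ solve $\omega'=N/(N+e^\omega)$ with $\omega(0)=0$. Equivalently,
$$\omega+(e^\omega-1)/N=x .$$
This function is concave. From $1/\omega'=1+1/N+x-\omega$ and $\omega\le\min\{x,\ln(1+Nx)\}$, we get $\omega'=\tilde\Theta(1/(1+x))$. Separating variables in (11) gives $w_c=\omega(\tilde\Theta(x))$. Hence, uniformly over seen facts and training tokens,
$$w_c=\tilde\Theta(\omega(x)),\qquad f_i=\tilde\Theta(\omega'(x)).\tag{13}$$

**The fields.** Let $t\ge T$, so that $\omega=\tilde\Omega(1)$. Since $\|r_i\|_1=2f_i$, (12) and (13) give $h_0=\tilde\Theta(\omega\omega')$.

For $j\ne0$, the leading term of $\langle r_i,M(c_j(i))\rangle$ is positive only if $c_j(i)$ is a seen fact with answer $y_i$. At most $Q_{j0}=\tilde O(n)$ tokens have this property. Therefore
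$$h_j\le\tilde O\big(\omega'(\omega/L+D)\big)\le h_0/2 .$$

**Closing the estimate.** By (10), all $\xi_j$ decrease, and
$$(1/\Xi)'\ge mh_0/4=\tilde\Omega(m\omega\omega').$$
With Lemma 8, this gives $\Xi=\tilde O\big(1/(m(1+\omega^2))\big)$. By (11), the total change of $M^{\rm rest}$ after time $T$ is at most
$$\tilde O\Big(\frac1m\int_0^\infty\frac{\mathrm d\omega}{1+\omega^2}\Big)=\tilde O(1/m).$$
Also $\zeta\|M^{\rm own}\|=\tilde O(1/m)$. Thus $D=\tilde O(m^{-1/2})\ll L^{-1/3}$, and the interval is unbounded.

A seen fact has margin $w_c\gg D$ in every context. Its error probability is $\tilde O(1/x)$, and $x\ge(t-T)/(2m)$. An unseen fact has logits of size at most $D$. This proves case (i). ∎

### E.2 A wrong lag

Let $k\ne0$. Work on the maximal subinterval of $[T,T+m^{6/5}]$, starting at $T$, on which $\zeta\le2\zeta(T)$. There $x\le2m^{1/5}$, and (11) gives $\|M^{\rm own}\|\le Bx$ and $D=\tilde O(m^{-1/2})$.

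**A comparison flow.** The tokens in $I_c$ can now have different labels. Let $\nu_c$ be their empirical label distribution, and let $Z_c$ solve
$$Z_c'=|I_c|\,(\nu_c-\mathrm{softmax}\,Z_c),\qquad Z_c(0)=0.$$
For empty $I_c$, set $Z_c=0$. This flow does not expand the maximum norm, because a coordinate maximizing $Z-\tilde Z$ has at least as much softmax mass under $Z$ as under $\tilde Z$. By (11), $M^{\rm own}(c)$ follows the same flow up to a perturbation $O(BD)$. Hence
$$\|M(c)-Z_c\|=O(BDx+D)=\tilde O(m^{-3/10}).\tag{14}$$

Fix $c$ with $I_c$ nonempty. Write $Z=Z_c$, $\phi=\mathrm{softmax}\,Z$ and $r=\nu_c-\phi$. Call the support of $\nu_c$ the labels of $c$. All other coordinates share a logit $Z_-\le0$ and a probability $\phi_-$. Let $f$ be their total probability, so that $\sum_{\text{labels}}r_y=f$. We need four properties.

1. *Every label has $Z_y>Z_-$ for $x>0$.* Whenever the two are equal, their difference has positive derivative.

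2. *Every label has $r_y>0$.* This holds initially, and $r_y'=|I_c|\phi_y(\langle\phi,r\rangle-r_y)$. At a first zero, $\langle\phi,r\rangle=\sum_{\text{labels}}(\phi_{y'}-\phi_-)r_{y'}>0$, so $r_y'>0$, a contradiction.

3. *For $x\ge\mu$, every label has $Z_y-Z_-=\tilde\Omega(1)$.* These margins increase by property 2. Their derivative is at least $1/2$ for $x\le1/B$, where $\|Z\|\le1$.

4. *We have $f\ge1/(2+2Bx)$ and $\|Z\|=\tilde O(1)$.* The first bound follows from $(\ln f)'=-|I_c|(\phi_-+\langle\phi,r\rangle)\ge-2Bf$. For the second, $Z_y'\le Bf\le BNe^{-\max Z}$ gives $\max Z\le\ln(1+BNx)$, and the coordinates sum to zero.

**The fields.** These properties give
$$\langle r,Z\rangle=\sum_{\text{labels}}r_y(Z_y-Z_-)=\tilde\Omega(m^{-1/5}).$$
Averaging over $c$ with weights $|I_c|/m$ and using (14), we obtain $h_k=\tilde\Omega(m^{-1/5})$.

For $j\ne k$ and $c=c_j(i)$, we have $\langle r_i,Z_c\rangle\le Z_c(y_i)-\min Z_c$. The right side vanishes unless $y_i$ is a label of $c$. Thus
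$$h_j\le\tilde O(Q_{jk}/m+m^{-3/10})=\tilde O(L^{-1}+m^{-3/10})<h_k,$$
where we used $m=\tilde O(L^2)$. By (10), $\zeta$ decreases. The interval is therefore all of $[T,T+m^{6/5}]$.

**Training loss.** Each $Z_c$ follows gradient flow on the convex function $J(Z)=-\langle\nu_c,\ln\mathrm{softmax}\,Z\rangle$, at speed at least one. So for every $Z^*$,
$$J(Z_c(x))\le J(Z^*)+\|Z^*\|_2^2/(2x).$$
Take $Z^*=2\ln N$ on the labels and zero elsewhere. At the end of the interval $x\ge m^{1/5}/2$, so $J\le\ln B+o(1)$. By (14), the training loss is $O(\ln\ln L)$.

**Recall.** Before time $T$, the logits are bounded by $1$, so recall is $O(1/N)$. Afterwards, fix a fact $(a,s)$ with answer $y$. In a fresh context the logits are $Z_{(a',s)}+o(1)$, where the action $a'$ at lag $k$ is uniform. By Lemma 4(d), $y$ is a label of $(a',s)$ for only $\tilde O(1)$ values of $a'$. For all other values its probability is at most $2/N$. The recall is therefore $\tilde O(1/L)$, which proves case (ii). ∎

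## F Coverage and final rollout accuracy

Condition on a teacher with $\max P=\tilde O(1/L)$. One sequence queries a given fact $L/K$ times in expectation. After any query, a given fact is queried at the next step with probability at most $1/d_g$, and at each later step with probability at most $\max P/d_g$. So the expected number of pairs of distinct steps querying two given facts, equal or not, is $\tilde O(L^{-2})$. By inclusion–exclusion and independence of the sequences, for $c\ne c'$,
$$\Pr(c\text{ unseen})=e^{-\gamma}\big(1+\tilde O(1/L)\big),\qquad\Pr(c,c'\text{ unseen})=e^{-2\gamma}\big(1+\tilde O(1/L)\big).\tag{15}$$

**Proof of Corollary 2.** By (15) and Chebyshev's inequality, the fraction of seen facts tends to $1-e^{-\gamma}$. Here $m\asymp L^2$ and $T=\tilde O(L^2)$. The time $t=KL^a$ exceeds both by a power of $L$ and is smaller than $m^{6/5}$. Apply Theorem 1. ∎

**Proof of Theorem 3(i).** By Theorem 1(i), the rollout is correct whenever the teacher's path uses only seen facts. By (15) and a union bound, this fails with probability at most $(1+o(1))Le^{-\gamma}\to0$. Markov's inequality gives the claim. ∎

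**Proof of Theorem 3(ii).** Put $\Lambda=Le^{-\gamma}\to\infty$. By (15) and Chebyshev's inequality, a fixed set of $\Theta(L)$ facts contains $\Omega(\Lambda)$ unseen ones, except with probability $O(1/\Lambda)+\tilde O(1/L)$. A fresh path uses $L-\tilde O(1)$ distinct facts by Lemma 4(c). So it meets an unseen fact with probability $1-o(1)$. Let $(a,s)$ be the first one.

Call an action *poor* if it has fewer than $\sqrt\Lambda$ unseen facts. The expected number of unseen facts belonging to poor actions is at most
$$d_g\sqrt\Lambda\,\big(O(1/\Lambda)+\tilde O(1/L)\big)=o(L).$$
The fresh path meets each with probability $O(1/L)$. Hence $a$ is not poor, with probability $1-o(1)$. The path queries $(a,s)$ again with probability $\tilde O(1/L)$, and the expected number of later occurrences of $a$ is $O(1)$.

Now remove the conditioning on the teacher, and condition instead on the training set and the fresh prompt. These determine $(a,s)$, and the teacher is uniform among the tables consistent with the training set.

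Fix an integer $R$. Draw $v_1,\dots,v_R$ independently and uniformly from the states $v$ for which $(a,v)$ is unseen. Let $\sigma^{(l)}$ be the teacher with the images of $s$ and $v_l$ under $\sigma_a$ exchanged. If the path meets no unseen fact, put $\sigma^{(l)}=\sigma$. Each $\sigma^{(l)}$ has the same conditional law as $\sigma$ and is conditionally independent of $(v_1,\dots,v_R)$.

With probability $1-o(1)$ the $v_l$ are distinct, so the $R$ paths occupy different states just after querying $(a,s)$. The tables $\sigma^{(l)}$ and $\sigma^{(l')}$ consist of bijections and agree outside $(a,s)$, $(a,v_l)$ and $(a,v_{l'})$. Their paths can therefore merge only if path $l$ later queries one of these three facts. This has probability $o(1)+O(\Lambda^{-1/2})$.

So the $R$ final states are distinct with probability $1-o(1)$. A predictor has the same success probability for each of them and can match at most one. Its success probability is thus at most $1/R+o(1)$. Since $R$ is arbitrary, it tends to zero. ∎
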